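# A Short Proof of Spectrum Assignment for Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the following theorem of Wang and Morse. Let $m$ agents sense the outputs $y_i=C_ix$ of a jointly observable, $n$-dimensional system $\dot x=Ax$, and let them exchange estimator states over a fixed, strongly connected directed graph. Then there is a distributed observer whose spectrum is any prescribed symmetric set of $mn+m-1$ complex numbers. One freely chosen agent has an estimator of dimension $n+m-1$, and all others have estimators of dimension $n$. The proof consists of a parameter count for a single eigenvector, a root count along a spanning tree, and the inversion of one linear map. It uses neither decentralized control theory nor any pole placement theorem, and it allows some of the $C_i$ to be zero.

## I. Introduction

The eigenvalues of a classical observer for an observable system can be put anywhere, subject only to conjugate symmetry. Wang and Morse [1] showed that this freedom survives when the measurements are divided among the agents of a strongly connected network. They obtained the result from the general theory of decentralized control. Here it is proved directly, using linear algebra and one textbook fact about algebraically independent numbers.

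### A. The Problem

Agents with labels in $\mathbf m=\{1,\dots,m\}$ observe the real linear system

$$\dot x=Ax,\qquad y_i=C_ix,\quad i\in\mathbf m, \tag{1}$$

where $x\in\mathbb R^n$, $m,n\ge1$, and $y_i$ is the signal sensed by agent $i$. The system is *jointly observable* if it is observable from all the $y_i$ together. In that case no complex eigenvector of $A$ is annihilated by every $C_i$.

Agent $i$ hears from a fixed set $\mathcal N_i$ of *neighbors*, which includes $i$. The *neighbor graph* $\mathbb N$ has an arc from $j$ to $i$ for each $j\in\mathcal N_i\setminus\{i\}$. We seek real estimators

$$\dot z_i=\sum_{j\in\mathcal N_i}H_{ij}z_j+K_iy_i,\qquad x_i=M_iz_i,\qquad i\in\mathbf m. \tag{2}$$

These belong to the class admitted in [1]. Like the estimators constructed there, they transmit no measurements.

Put $H=[H_{ij}]$, with $H_{ij}=0$ for $j\notin\mathcal N_i$. The task is to give $H$ a prescribed spectrum $\Lambda$ and to have the errors $e_i=x_i-x$ decay as fast as $e^{Ht}$ does, from all initial states. Since $H$ is real, $\Lambda$ must be *symmetric*, meaning invariant under complex conjugation with multiplicities counted.

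### B. Background

Park and Martins [2] connected distributed observers with decentralized stabilization and used augmented estimator states. Building on this, Wang and Morse proved the spectrum assignment theorem [1, Theorem 1]. They verify that every complementary subsystem of an auxiliary multi-channel system is complete, apply the theory of Corfmat and Morse [3], and compute a controllability index using Kronecker products. They then invoke the compensator theorem of Brasch and Pearson [4].

The closest later proof we know is that of Liu, Wang, Fullmer and Morse [5, Section III], who also allow control inputs. They obtain the controllability index from a spanning tree and a scaling argument. They still need [3] for observability and [4] for spectrum assignment.

There are simpler designs with $n$-dimensional estimators [6]–[8], but they deliver stability or a prescribed decay rate, which is less than a prescribed spectrum. For example, with three scalar estimators on a directed cycle, $\det(sI-H)$ differs from $\prod_i(s-H_{ii})$ by a constant. Its derivative therefore has only real roots, which rules out the spectrum $\{-1,-1\pm\sqrt{-1}\}$.

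We keep the observer structure of [1] and dispense with both [3] and [4]. The main step, which we have not seen elsewhere, is the count in Lemma 1. The other ingredients have precedents:

- Modeling generic parameters by algebraically independent numbers is standard for structured systems [9].
- A scalar relative of Lemma 1, on the eigenvectors of generic weighted Laplacians, is proved by other means in [10, Theorem 5.6].
- Lemma 2 adapts the tree with distinct weights of [5, Lemma 2]. Matrix weights make the Kronecker and scaling steps unnecessary.
- Designing a compensator through a linear polynomial equation is classical [11, Chapter 9]. The solvability of our equation is proved below.

## II. Observer Equations

Agent $i$ can form the *residual* $r_i$ obtained by stacking $C_ix_i-y_i$ and the differences $x_j-x_i$, $j\in\mathcal N_i\setminus\{i\}$. If $e$ is the stack of $e_1,\dots,e_m$, then $r_i=L_ie$, where the matrix $L_i$ is defined by

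$$L_ie=\operatorname{column}\{\,C_ie_i;\ \ e_j-e_i,\ j\in\mathcal N_i\setminus\{i\}\,\}.$$

Select an agent $p$ and a nonzero row $c$ of $L_p$. Then $\sigma=ce$ is an entry of $r_p$, so it is known to agent $p$. Consider the estimators

$$
\begin{aligned}
\dot x_i&=Ax_i+G_ir_i,\qquad i\ne p,\\
\dot x_p&=Ax_p+G_pr_p+\bar C\bar z+\bar D\sigma,\\
\dot{\bar z}&=\bar A\bar z+\bar B\sigma,
\end{aligned}\tag{3}
$$

where $\bar z\in\mathbb R^{m-1}$. They have the form (2), with $z_p=\operatorname{column}\{x_p,\bar z\}$ and $z_i=x_i$ for $i\neq p$. The entries of $G_1,\dots,G_m$ will be called the *gains*.

For a vector $v$ with $mn$ entries, write $v_1,\dots,v_m$ for its blocks of length $n$. Let $B_p$ be the $mn\times n$ matrix whose $p$th block is $I$ and whose other blocks are zero. Define the $mn\times mn$ matrix $F$ by

$$(Fv)_i=Av_i+G_iL_iv,\qquad i\in\mathbf m.$$

Subtracting $\dot x=Ax$ from the equations for the $x_i$ gives

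$$
\frac{d}{dt}\begin{bmatrix}e\\ \bar z\end{bmatrix}=\bar H\begin{bmatrix}e\\ \bar z\end{bmatrix},\qquad
\bar H=\begin{bmatrix}F+B_p\bar Dc&B_p\bar C\\ \bar Bc&\bar A\end{bmatrix}. \tag{4}
$$

When $x=0$, (3) and (4) are the same system. Hence $\bar H$ is $H$ with its coordinates reordered.

## III. Distributed Observers

### A. Strongly Connected Graphs

Assume that (1) is jointly observable and that $\mathbb N$ is strongly connected. Every $L_p$ then has a nonzero row: if $m>1$, agent $p$ has a neighbor other than itself, and if $m=1$, then $C_1\neq0$.

Let $\mathcal P_k$ be the $k$-dimensional space of real polynomials of degree less than $k$. With $\chi(s)=\det(sI-F)$, define the linear map $\Phi:\mathcal P_m\times\mathcal P_m^{\,n}\to\mathcal P_{mn+m}$ by

$$\Phi(a,b)=\chi(s)a(s)-\chi(s)\,c(sI-F)^{-1}B_p\,b(s). \tag{5}$$

By Cramer's rule, the second term is a polynomial of degree at most $mn+m-2$. The domain and codomain of $\Phi$ both have dimension $mn+m$.

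**Proposition 1.** *Let (1) be jointly observable and $\mathbb N$ strongly connected. For all real gains outside a proper algebraic set, $\Phi$ is bijective for every $p\in\mathbf m$ and every nonzero row $c$ of $L_p$.*

The proof is in Section V. We first show how the proposition yields the observer.

Fix such gains. Given a symmetric set $\Lambda$ of $mn+m-1$ numbers, solve

$$\Phi(a,b)=\prod_{\lambda\in\Lambda}(s-\lambda).$$

Comparing leading coefficients shows that $a$ is monic of degree $m-1$. Take $\bar A$ to be the companion matrix of $a$ and $\bar B$ the last unit vector, so that

$$\det(sI-\bar A)=a,\qquad (sI-\bar A)^{-1}\bar B=\theta/a,\qquad \theta=\operatorname{column}\{1,s,\dots,s^{m-2}\}.$$

Division by $a$ gives constant matrices $\bar D$ and $\bar C$ with $b=\bar Da+\bar C\theta$. Thus $\bar D+\bar C(sI-\bar A)^{-1}\bar B=b/a$. (If $m=1$, then $\bar z$ is absent, $a=1$ and $\bar D=b$.) A Schur complement in (4), followed by the determinant formula for a rank-one perturbation, gives

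$$
\begin{aligned}
\det(sI-\bar H)&=a\,\det\!\big(sI-F-B_p(b/a)c\big)\\
&=a\chi\,\big(1-c(sI-F)^{-1}B_p\,b/a\big)=\Phi(a,b).
\end{aligned}
$$

So $H$ has spectrum $\Lambda$. Together with (4), this proves the theorem of [1].

**Theorem 1.** *Let (1) be jointly observable and $\mathbb N$ strongly connected. Let $p\in\mathbf m$, and let $\Lambda$ be any symmetric set of $mn+m-1$ complex numbers, repetitions allowed. There are estimators (2), of dimension $n+m-1$ for agent $p$ and $n$ for every other agent, such that $H$ has spectrum $\Lambda$. For all initial states of (1) and (2),*

$$\|x_i(t)-x(t)\|\le\|e^{Ht}\|\,\big(\|e(0)\|^2+\|\bar z(0)\|^2\big)^{1/2},\qquad i\in\mathbf m,\ t\ge0,$$

*in the Euclidean norm. In particular, when $\Lambda$ lies in the open left half plane, every error tends to zero as fast as $e^{Ht}$ does.*

### B. General Graphs

The extension to other graphs in [1] follows quickly. A *source* is a strongly connected component of $\mathbb N$ that no arc enters from outside.

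Suppose the outputs within each source are jointly observable, and apply Theorem 1 to each source. Let every remaining agent $i$ pick a neighbor $j$ that is one step closer to the sources and run

$$\dot x_i=Ax_i+(A-\mu I)(x_j-x_i),$$

where $\mu$ is any real number. Then $\dot e_i=\mu e_i+(A-\mu I)e_j$. The overall error system is block triangular, and its only additional eigenvalue is $\mu$. Every decay rate is therefore attainable.

Conversely, suppose some source is not jointly observable. Then all its outputs vanish along some nonzero solution $x(t)$. If its estimators start at zero, they stay there. Their errors then have norm $\|x(t)\|\ge e^{-\|A\|t}\|x(0)\|$, whatever the design.

**Corollary 1.** *For an arbitrary fixed graph $\mathbb N$, every exponential convergence rate is attainable by estimators (2) if and only if (1) is jointly observable from the outputs within each source.*

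## IV. Algebraic Independence

Let $\mathbb K\subset\mathbb R$ be the field generated by the entries of $A,C_1,\dots,C_m$. A list of complex numbers is *algebraically independent* if no nonzero polynomial with coefficients in $\mathbb K$ vanishes on it.

Let $g$ be the number of gains, and call the gains *generic* if they are algebraically independent. Real generic gains exist. Indeed $\mathbb K$ is countable, and only countably many numbers are algebraic over a countable field, so the gains can be chosen one at a time.

We use the following form of the invariance of transcendence degree [12, Chapter VIII, §1].

**Fact.** *If $g$ algebraically independent numbers are all rational functions, with coefficients in $\mathbb K$, of complex numbers $t_1,\dots,t_g$, then $t_1,\dots,t_g$ are algebraically independent.*

This is the analog for fields of the statement that $g$ vectors are linearly independent if their span contains $g$ linearly independent vectors.

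## V. Analysis

Throughout this section, (1) is jointly observable and $\mathbb N$ is strongly connected. Proposition 1 rests on two lemmas. The idea of the first is to solve the eigenvector equation for the gains.

**Lemma 1.** *If the gains are generic, then $cv\neq0$ for every complex eigenvector $v$ of $F$ and every nonzero row $c$ with entries in $\mathbb K$.*

**Proof of Lemma 1:** The equation $Fv=\lambda v$ reads

$$G_iL_iv=(\lambda I-A)v_i,\qquad i\in\mathbf m. \tag{6}$$

Let $\mathcal S=\{j:L_jv\neq0\}$. We claim that every block $v_i$ equals $v_j$ for some $j\in\mathcal S$. If this fails for $i$, then $L_jv=0$ for all $j$ in the set $\{j:v_j=v_i\}$. That set then contains the neighbors of each of its members, so by strong connectivity it is all of $\mathbf m$. Hence $v_i\ne0$, $C_jv_i=0$ for all $j$, and $Av_i=\lambda v_i$ by (6). This contradicts joint observability and proves the claim.

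Scale $v$ so that one entry of the blocks $v_j$, $j\in\mathcal S$, equals $1$. For each $j\in\mathcal S$, choose a nonzero entry of $L_jv$ and solve (6) for the column of $G_j$ that multiplies it. In view of the claim, all $g$ gains are now rational functions over $\mathbb K$ of

- the eigenvalue $\lambda$,
- the other $n|\mathcal S|-1$ entries of the blocks $v_j$, $j\in\mathcal S$, and
- the $g-n|\mathcal S|$ gains outside the chosen columns.

This list has exactly $g$ members, so by the Fact it is algebraically independent.

In particular, $\det(\lambda I-A)\neq0$ and no block of $v$ is zero. The right side of (6) is therefore nonzero for every $i$, so $\mathcal S=\mathbf m$. Thus the entries of $v$ consist of the number $1$ and $mn-1$ algebraically independent numbers. No nontrivial linear combination of these over $\mathbb K$ vanishes. ∎

**Lemma 2.** *Let the gains be generic and let $p\in\mathbf m$. If $v\in\mathcal P_{m-1}^{\,mn}$ satisfies*

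$$\big((sI-F)v(s)\big)_i=0\qquad\text{for all } i\neq p, \tag{7}$$

*then $v=0$.*

**Proof of Lemma 2:** For $m=1$ there is nothing to prove. For $m>1$, comparing powers of $s$ turns (7) into $(m-1)nm$ homogeneous linear equations in the $mn(m-1)$ coefficients of $v$. The determinant of this square system is a polynomial over $\mathbb K$ in the gains. If it is nonzero for one choice of gains, it is nonzero for all generic gains. So it suffices to find one choice for which (7) forces $v=0$.

Take a spanning tree of $\mathbb N$ directed away from $p$, and let $\rho(i)\in\mathcal N_i$ be the parent of $i\neq p$. Pick distinct real numbers $\mu_i$, $i\ne p$, that are not eigenvalues of $A$. Set $G_p=0$, and for $i\neq p$ choose $G_i$ so that $G_iL_iv=(A-\mu_iI)(v_{\rho(i)}-v_i)$. Then (7) becomes

$$v_{\rho(i)}(s)=(s-\mu_i)(A-\mu_iI)^{-1}v_i(s),\qquad i\neq p. \tag{8}$$

Following (8) from $i$ up to the root shows that $v_p(\mu_i)=0$. Each entry of $v_p$ thus has $m-1$ distinct roots and degree less than $m-1$, so $v_p=0$. Following (8) down from the root now gives $v=0$. ∎

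**Proof of Proposition 1:** In the monomial bases, $\det\Phi$ is a polynomial in the gains, and there are finitely many pairs $(p,c)$. It is therefore enough to show that each $\Phi$ is injective when the gains are generic.

Let $\Phi(a,b)=0$, and consider the rational vector $v(s)=(sI-F)^{-1}B_pb(s)$. By (5),

$$(sI-F)v=B_pb,\qquad cv=a. \tag{9}$$

Suppose $v$ has a pole of order $k\geq1$ at $\lambda\in\mathbb C$, and put $w=\lim_{s\to\lambda}(s-\lambda)^kv(s)\neq0$. The right sides of (9) are polynomials, so $Fw=\lambda w$ and $cw=0$. This contradicts Lemma 1.

Hence $v$ is a polynomial vector. Multiplication by $sI-F$ raises the degree of a nonzero polynomial vector by one, so (9) gives $v\in\mathcal P_{m-1}^{\,mn}$. All blocks of $B_pb$ other than the $p$th vanish, so $v=0$ by Lemma 2. Then (9) gives $a=0$ and $b=0$. ∎

## VI. Concluding Remarks

Algebraically independent gains serve only to show that $\det\Phi$ is not the zero polynomial. To build the observer of Theorem 1, one may use any gains with $\det\Phi\neq0$, and integer gains of this kind exist. The same gains serve for every $\Lambda$, and the rest of the design amounts to one square linear system. Since the construction is algebraic, it also applies to $x(t+1)=Ax(t)$ under the same assumptions, with $H^t$ in place of $e^{Ht}$.

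The two lemmas also recover the technical result [1, Proposition 1]. For generic gains, Lemma 1 shows that $(c,F)$ is observable for each nonzero row $c$ of each $L_p$. To obtain the controllability index, suppose $\sum_{k=0}^{m-1}F^kB_pu_k=0$, and put

$$v(s)=\sum_{k=0}^{m-1}(sI-F)^{-1}(s^kI-F^k)B_pu_k\in\mathcal P_{m-1}^{\,mn}.$$

Then $(sI-F)v=B_p\sum_ks^ku_k$, so Lemma 2 forces $v$, and hence every $u_k$, to vanish. Thus $(F,B_p)$ is controllable with controllability index $m$.

The order $m-1$ of the added dynamics is the value that makes $\Phi$ square. We have not addressed the least order that suffices for a given system and graph.
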